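# Buffered Random Access Beyond the Saturation Region in a Rayleigh Multiple Access Channel with Heterogeneous Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers probabilistic random access by data nodes with independent Bernoulli arrivals and by energy harvesting sensors. The nodes share one destination over a Rayleigh fading channel with threshold decoding. Such networks are usually designed in the saturation model, where every node is treated as backlogged. It has been conjectured that this loses nothing once the transmit probabilities are optimized. We show that the conjecture fails under multi-packet reception (MPR), and we determine the worst-case order of the loss. Let $M$ bound the expected number of packets decodable in one slot in the absence of noise. The largest factor by which the stable data rates and reciprocal peak ages can exceed the saturation region lies between $(\frac12-o(1))\ln M/\log^*M$ and $(1+o(1))\ln M/\log^*M$, where $\log^*$ is the iterated logarithm. The factor never exceeds $8(2+\ln M)$, whatever the number of nodes. With two data nodes, the saturation model loses nothing if this pair has weak MPR. If the pair has strong MPR, one sufficiently weak sensor already gives a counterexample. The conjecture for the collision channel is not settled here.

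## I. Introduction

The age of information (AoI) measures how old the latest update available at a destination is [1]. Sensors that send such updates often run on harvested energy. They also share the channel with ordinary data users, whose queues must remain stable.

Chen, Pappas, Björnson and Larsson [2] studied this coexistence for one data node and one energy harvesting (EH) sensor on a Rayleigh channel with multi-packet reception (MPR). They optimized a probabilistic random access (PRA) policy in closed form. They also identified the obstacle to larger networks: several data queues interact, and their stability region is unknown.

The usual way around this obstacle is to treat every node as backlogged. The resulting *saturation region* is explicit and leads to a convex design problem. If it coincided with the region that buffered nodes can achieve, the multi-node peak-age problem of [2] would be solved. We show that the two regions differ, and we find the order of their largest possible ratio.

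### A. Related Works

For the collision channel, the two-node stability region was found in [3], [4], and an implicit criterion for more nodes was given in [5]. After optimization over the transmit probabilities, the stability and saturation regions agree for two nodes. They also agree for any number of nodes under the special correlated arrivals of [6], and asymptotically in the mean-field regime of [7]. A survey can be found in [8].

For MPR channels, the two-node case and the distinction between weak and strong MPR are due to [9]. Two EH nodes are considered in [10]. Luo and Ephremides [11] studied MPR channels with any number of nodes. They proved positive correlation of the queues for a class of arrival distributions, and reduced equality of the two regions to a conjectured monotonicity property. The equality itself, for any number of sources and one destination, is recorded as a conjecture in [12]. We know of no earlier counterexample for the Rayleigh channel with independent Bernoulli arrivals, and of no earlier logarithmic bound on the ratio.

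Our proofs use comparison of queues as in [4], [13], the discrete-time output theorem [14], and the elementary inequality behind the Donsker–Varadhan characterization of stationary laws [15]. An iterated logarithm appears in [16] for a different question, namely scheduling with and without fading.

### B. Contributions

We keep the channel and the PRA policy of [2], and allow any number of nodes.

1. We prove that the largest gain over the saturation region has order $\ln M/\log^*M$, with leading constant between $1/2$ and $1$ (Theorem 3). Here $M$ bounds either the MPR index defined below or the number of nodes. The lower bound needs only data nodes and a common decoding threshold. Hence the conjectured equality fails on MPR channels by an unbounded factor.
2. We give an explicit logarithmic bound that holds in every network (Theorem 2). It provides a guarantee for the convex saturation design, for both data rates and ages.
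3. For two data nodes and any number of sensors, we show that a gain is possible exactly when the data pair has strong MPR in the sense of [2], [9] (Theorem 1).

## II. System Model

Time is slotted, and $N$ nodes transmit to a common destination. Under the PRA policy, node $i$ tosses an independent coin $\xi_i(t)$ with mean $q_i\in(0,1]$ in each slot. Its transmission indicator is $u_i(t)$.

A *data node* has an infinite buffer and Bernoulli arrivals $a_i(t)$ with mean $\lambda_i\in(0,1)$. It uses $u_i(t)=\xi_i(t)\mathbb 1\{Q_i(t)>0\}$, and
$$Q_i(t+1)=\max[Q_i(t)-b_i(t),0]+a_i(t),\tag{1}$$
where $b_i(t)$ is the service opportunity defined below.

A *sensor* harvests one energy unit with probability $\delta_i$ per slot into an infinite battery, and spends one unit on each fresh update. If $\delta_i<q_i$, its steady-state transmissions are i.i.d. with probability $\delta_i$ [14]. If $\delta_i\ge q_i$, we follow [2] and regard the battery as never empty. We therefore model a sensor by $u_i(t)=\xi_i(t)$ with $q_i\le\delta_i$. For data nodes we set $\delta_i=1$.

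### A. PHY Model and Success Probabilities

Node $i$ has mean received power $\beta_i>0$, normalized by the noise, and SINR threshold $\theta_i>0$. Its fading powers $H_i(t)$ are exponential with mean one. Arrivals, coins and fading are independent of each other, across nodes and across slots.

We call $\tau_i=\beta_i/\theta_i$ the *tolerance* of node $i$. Then
$$b_i(t)=\xi_i(t)\,\mathbb 1\Big\{H_i(t)\ge\frac{1+\sum_{j\ne i}u_j(t)\beta_jH_j(t)}{\tau_i}\Big\}.\tag{2}$$
When the set $S\ni i$ transmits, node $i$ succeeds with probability
$$p_{i/S}=p_i\prod_{j\in S\setminus\{i\}}(1-c_{ij}),\qquad p_i=e^{-1/\tau_i},\qquad c_{ij}=\frac{\beta_j}{\tau_i+\beta_j}.$$
The last formula also defines $c_{ii}$.

The *MPR index* of the network is
$$\max_S\sum_{i\in S}\frac{p_{i/S}}{p_i}.$$
This is the largest expected number of decoded packets in a slot when the noise is removed. It is at most $N$. It is also at most $1+1/\min_i\theta_i$, because a decoded packet carries at least the fraction $\theta_i/(1+\theta_i)$ of the received power.

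A pair of nodes has *strong MPR* if its index exceeds one, and *weak MPR* otherwise. For nodes 1 and 2, strong MPR means $c_{12}+c_{21}<1$, which is equivalent to $\theta_1\theta_2<1$.

### B. Age of Information

The network is *stable* if the vector of data queues is positive recurrent. In steady state, the throughput of any node is
$$\lambda_i=p_i\,\mathbb E\Big[u_i\prod_{j\ne i}(1-c_{ij}u_j)\Big].\tag{3}$$
For a data node this equals the arrival probability.

For a sensor, let $X$ be the time between two receptions. As in [2], its average peak AoI (PAoI) and average AoI are
$$\overline A_{p,i}=\mathbb E[X]=\frac1{\lambda_i},\qquad \overline A_i=\frac{\mathbb E[X^2]}{2\mathbb E[X]}+\frac12\ge\frac{\overline A_{p,i}+1}{2}.\tag{4}$$

### C. Problem Formulation

A vector $\boldsymbol\lambda$ is *achievable* if it is the throughput vector of a stable PRA policy. It lists the data rates and the reciprocal peak ages.

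The saturation region is
$$\Lambda=\{\boldsymbol\lambda\ge0:\ \boldsymbol\lambda\le\boldsymbol\mu(\mathbf x)\text{ for some }0\le\mathbf x\le\boldsymbol\delta\},\qquad \mu_i(\mathbf x)=p_ix_i\prod_{j\ne i}(1-c_{ij}x_j).$$
With $\mathbf q=\mathbf x$, the opportunities of node $i$ contain an i.i.d. sequence of rate $\mu_i(\mathbf x)$. Thus data rates strictly below $\mu_i(\mathbf x)$ are stable, and both ages of sensor $i$ are at most $1/\mu_i(\mathbf x)$.

We ask how much more is achievable. Define the *gain*
$$G(\boldsymbol\lambda)=\min\{C>0:\boldsymbol\lambda/C\in\Lambda\}.$$
Let $\Gamma(M)$ be the supremum of $G$ over all networks with MPR index at most $M$ and all their achievable vectors. The conjectured equality of regions would give $\Gamma(M)=1$.

## III. Probabilistic Random Access with Two Data Nodes

In this section, nodes 1 and 2 are data nodes and all other nodes are sensors.

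**Lemma 1.** *Under every stable PRA policy, $\mathbb E[u_1u_2]>\mathbb E[u_1]\,\mathbb E[u_2]$.*

*Proof:* See Appendix A.

This correlation affects a sensor in two ways. The data nodes need more retransmissions, but their transmissions overlap more. The next theorem shows which effect can prevail.

**Theorem 1.**

1. *If $\theta_1\theta_2\ge1$, then every achievable vector belongs to $\Lambda$, for any number of sensors.*
2. *Let $\theta_1\theta_2<1$. Fix data rates and probabilities with $\lambda_i<q_ip_i(1-c_{ij}q_j)$ for $\{i,j\}=\{1,2\}$, and add one sensor with any $\theta_3,\delta_3>0$. If $\beta_3$ is sufficiently small, then some $q_3$ gives an achievable vector outside $\Lambda$.*

*Moreover, $\Gamma(M)>1$ for every $M>1$.*

*Proof:* See Appendix B.

**Remark 1.** In the second case, the sensor has a smaller PAoI than the saturation model permits at the given data rates, for any choice of the three transmit probabilities in that model.

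## IV. Probabilistic Random Access with Any Number of Nodes

### A. Stability Analysis

Number the nodes so that $\tau_1\ge\dots\ge\tau_N$. Then $c_{ij}$ is nondecreasing in $i$, and
$$c_{i'j}\le\frac{\tau_i}{\tau_{i'}}\,c_{ij}\qquad(i\le i').\tag{5}$$
For a stable policy, define
$$\rho_i=\frac{\lambda_i}{p_i},\qquad I_i=\sum_{j<i}c_{ij}\rho_j,$$
$$s_i=\mathbb E\prod_{j<i}(1-c_{ij}u_j)=\mathbb E\exp\Big(-\frac1{\tau_i}\sum_{j<i}u_j\beta_jH_j\Big).\tag{6}$$
Thus $I_i$ is the load that the more tolerant nodes offer to node $i$, and $s_i$ is the probability of surviving their interference. The sequence $I_i$ is nondecreasing and $s_i$ is nonincreasing.

**Lemma 2.** *Suppose that the MPR index is at most $M$, and put $M_0=\min\{M,\tau_1/\tau_N\}$. Every stable PRA policy satisfies, for all $i$ and all $0<\kappa\le1/2$,*
$$\rho_i\le q_is_i,\qquad s_i\le e^{-I_i},\tag{7}$$
$$\sum_{j\ge i}c_{ij}\rho_j\le s_i\le1,\qquad\sum_{j\ge i}\rho_j\le Ms_i,\tag{8}$$
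$$\sum_{j\ge i}c_{Nj}\rho_js_j^{-\kappa}\le2M_0s_i^{1-\kappa}.\tag{9}$$

*Proof:* See Appendix C.

### B. Optimization Problem

**Theorem 2.** *With $M_0$ as in Lemma 2, every achievable vector satisfies*
$$G(\boldsymbol\lambda)\le C_0:=8(2+\ln M_0).$$

*Proof:* See Appendix D.

**Remark 2.** Each $\ln\mu_i$ is concave, so finding $\mathbf x$ with $\boldsymbol\mu(\mathbf x)\ge\boldsymbol\lambda/C_0$ is a convex problem. It is feasible whenever some PRA policy achieves $\boldsymbol\lambda$. Its solution stabilizes all data rates below $\lambda_i/C_0$. By (4), it gives each sensor at most $C_0$ times the PAoI and $2C_0$ times the AoI of that policy.

### C. Order of the Largest Gain

Let $\log^*M$ be the number of times that $\ln$ must be applied to $M$ to obtain a value at most one. Our main result is the following.

**Theorem 3.** *As $M\to\infty$,*
$$\Big(\frac12-o(1)\Big)\frac{\ln M}{\log^*M}\le\Gamma(M)\le(1+o(1))\frac{\ln M}{\log^*M}.$$
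*The lower bound is attained by networks with fewer than $M$ nodes, all of them data nodes, with a common threshold, $q_i=1$, and finite mean backlogs. These networks remain stable when a suitable sensor is added, and that sensor has average AoI at most $M$.*

*Proof:* See Appendices E and F.

The MPR index is at most the number of nodes. Hence the same two bounds hold for the supremum over networks with at most $M$ nodes.

**Remark 3.** The mechanism is easiest to see with groups of decreasing power, where each group blocks all weaker ones. In the saturation model, blocking makes a group retransmit more in every slot. The interference is then exponentiated from one group to the next, and about $\log^*M$ groups exhaust the channel.

With buffers, a slot in which the stronger groups are silent lets the next group empty its queues. A run of $k$ slots without arrivals therefore clears $k$ groups. At total arrival rate $h$, such a run has probability about $e^{-kh}$. A network of size $M$ can use these runs while $kh$ is of order $\ln M$, which gives the stated ratio. The upper bound shows that no choice of powers, thresholds and transmit probabilities has a larger order.

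### D. Discussion on Further Extension

The networks in Theorem 3 have very small thresholds and widely spread powers. Theorem 2 shows that a large gain requires both a large MPR index and a wide spread of tolerances. The factor of two between the bounds in Theorem 3 remains open. We also do not determine whether $\Gamma(1)=1$, and our counterexamples do not apply to the collision channel.

## V. Conclusions

We compared buffered random access with its saturation model for Bernoulli data nodes and EH sensors on a Rayleigh channel with one destination. The saturation model can already underestimate the achievable region with three nodes under strong MPR. For any number of nodes, its worst-case loss has order $\ln M/\log^*M$ in the MPR index. The convex saturation design is therefore not exact, but it has a logarithmic guarantee in every such network.

## Appendix

### A. Proof of Lemma 1

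Put $x_i=\mathbb E[u_i]$ and $z=\mathbb E[u_1u_2]>0$. For any node $i$, let $g_i=p_i\prod_k(1-c_{ik}q_k)$, where the product runs over the sensors $k\ne i$. By (3),
$$\lambda_1=g_1(x_1-c_{12}z),\qquad\lambda_2=g_2(x_2-c_{21}z).\tag{10}$$

Let $R(t)$ be the pair of queue lengths after the departures and before the arrivals of slot $t$. This is an irreducible Markov chain on $\mathbb Z_+^2$. Denote its kernel by $P$ and its stationary law by $\pi$. Set $r_i=\mathbb P[R_i>0]$ and $\phi_i(n)=\mathbb 1\{n_i>0\}/r_i-1$, so that $\mathbb E_\pi\phi_i=0$. Let $\gamma=\gamma_1\otimes\gamma_2$ with $\gamma_i(n)=(1-r_i)r_i^n$, and put $\Psi=\gamma P/\gamma$.

*1) Computing $\Psi$.* Let $\gamma_i^+$ be $\gamma_i$ shifted up by one. It has density $1+\phi_i$ with respect to $\gamma_i$, and it equals $\gamma_i$ conditioned on being positive.

Start from $\gamma$ and apply the arrivals. The queues are then independent, and queue $i$ has density $1+\lambda_i\phi_i$. It is nonempty with probability $\lambda_i+(1-\lambda_i)r_i=x_i/q_i$, and in that case it has law $\gamma_i^+$.

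The departures depend on the queue lengths only through which queues are nonempty. A departure changes $\gamma_i^+$ into $\gamma_i$, so it subtracts $\phi_i$ from the conditional density. Let $\omega$ be the probability that both data packets are decoded when both are sent. Then
$$\begin{aligned}\Psi={}&(1+\lambda_1\phi_1)(1+\lambda_2\phi_2)+x_1x_2\omega\,\phi_1\phi_2\\&-\sum_{(i,j)=(1,2),(2,1)}x_ig_i\phi_i\big[1+\lambda_j\phi_j-c_{ij}x_j(1+\phi_j)\big].\end{aligned}$$
The constant term is one, and the coefficient of $\phi_1\phi_2$ is
$$\Theta=\lambda_1\lambda_2-x_1g_1\lambda_2-x_2g_2\lambda_1+x_1x_2(g_1c_{12}+g_2c_{21}+\omega).$$

Let $E_i$ be the event that packet $i$ would be decoded if the other data node were silent. Given the sensor interference, $E_1$ and $E_2$ are independent, and both conditional probabilities decrease in that interference. Hence $\mathbb P[E_1\cap E_2]\ge g_1g_2$. The other data node removes probability $g_ic_{ij}$ from $E_i$. Thus $\omega\ge g_1g_2-g_1c_{12}-g_2c_{21}$, and (10) gives
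$$\Theta\ge(x_1g_1-\lambda_1)(x_2g_2-\lambda_2)>0.$$

*2) Using stationarity.* With $f=\pi/\gamma$,
$$1+\Theta\,\mathbb E_\pi[\phi_1\phi_2]=\mathbb E_\pi\Psi=\sum_{n,n'}\gamma(n)P(n,n')f(n')=\mathbb E\,\frac{f(R(1))}{f(R(0))}.$$
This is finite, so $\ln f(R(1))-\ln f(R(0))$ has an integrable positive part. Its two terms have the same law. Truncating both terms to $[-m,m]$ and letting $m\to\infty$ shows that the difference has mean zero.

Jensen's inequality now gives $\mathbb E_\pi\Psi\ge1$. Equality would make $f$ constant by irreducibility. We would then have $\Psi\equiv1$, which contradicts $\Theta>0$. Therefore $\mathbb E_\pi[\phi_1\phi_2]>0$, and
$$z-x_1x_2=q_1q_2(1-\lambda_1)(1-\lambda_2)r_1r_2\,\mathbb E_\pi[\phi_1\phi_2]>0.\qquad\blacksquare$$

### B. Proof of Theorem 1

Consider a stable policy and keep the notation of Appendix A. Put
$$F(y)=\Big(\frac{\lambda_1}{g_1}+c_{12}y\Big)\Big(\frac{\lambda_2}{g_2}+c_{21}y\Big).$$
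We have $F(0)>0$, while Lemma 1 and (10) give $F(z)<z$. Hence $F$ has a least positive fixed point $z^*<z$.

Define $x_i^*=\lambda_i/g_i+c_{ij}z^*<x_i$ for the data nodes, and $x_k^*=q_k$ for the sensors. Since $x_1^*x_2^*=z^*$, we have $\mu_i(\mathbf x^*)=\lambda_i$ for $i=1,2$.

For a sensor $k$, (3) reads
$$\lambda_k=q_kg_k(1-c_{k1}x_1-c_{k2}x_2+c_{k1}c_{k2}z).$$
Subtracting the same expression at $\mathbf x^*$ gives
$$\lambda_k-\mu_k(\mathbf x^*)=q_kg_kc_{k1}c_{k2}\Big(1-\frac{c_{12}}{c_{k2}}-\frac{c_{21}}{c_{k1}}\Big)(z-z^*).\tag{11}$$
If $c_{12}+c_{21}\ge1$, this is negative for every sensor. This proves the first part.

For the second part, let $\beta_3\to0$. Then $c_{13},c_{23}\to0$ and $c_{31},c_{32}\to1$. For small $\beta_3$, the queues are therefore stable for every $q_3$, and (11) is positive.

Let $\mathbf x'$ maximize $\mu_3$ over $0\le\mathbf x\le\boldsymbol\delta$ subject to $\mu_i\ge\lambda_i$ for $i=1,2$. Choose $q_3=x_3'>0$. With $z'=x_1'x_2'$, the constraints give $x_i'\ge\lambda_i/g_i+c_{ij}z'$. Hence $z'\ge F(z')$, so $z'\ge z^*$ and $x_i'\ge x_i^*$. It follows that
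$$\lambda_3>\mu_3(\mathbf x^*)\ge\mu_3(\mathbf x'),$$
and $\boldsymbol\lambda\notin\Lambda$.

Finally, take $\beta_1=\beta_2$ and a common threshold $\theta<1$. As $\beta_3\to0$, the MPR index tends to $2/(1+\theta)$, which can be made arbitrarily close to one. Thus $\Gamma(M)>1$ for all $M>1$. $\blacksquare$

### C. Proof of Lemma 2

*1) Comparison queues.* Define all input variables on the two-sided time axis. By (2), the recursion (1) is monotone in the queue vector. Starting empty in the remote past therefore produces the steady state [13]. Give each sensor $j$ an independent fictitious Bernoulli arrival stream of rate $\lambda_j$.

A *comparison queue* $Q_j'$ has the arrivals of node $j$, has opportunities $b_j'\ge b_j$, and starts empty in the remote past. Put $u_j'=\xi_j\mathbb 1\{Q_j'>0\}$. Then
$$u_j'(t)\le u_j(t)\quad\text{for all }t.$$
For a data node this follows from (1), and for a sensor it is immediate.

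The *isolated queue* has $b_j'=\xi_j\mathbb 1\{H_j\ge1/\tau_j\}$. For $N\ge2$, (3) gives $\lambda_j<q_jp_j$. The isolated queues are thus stable and independent, and they transmit with probabilities $\rho_j$. Hence
$$s_i\le\prod_{j<i}(1-c_{ij}\rho_j)\le e^{-I_i}.$$
Replacing $u_i$ by $\xi_i$ in (3) gives $\rho_i\le q_is_i$. This proves (7).

*2) Tail sums.* For $j\ge i$, (3) and $c_{jl}\ge c_{il}$ give
$$\rho_j\le\mathbb E\Big[\prod_{l<i}(1-c_{il}u_l)\;V_j\Big],\qquad V_j=u_j\prod_{l\ge i,\ l\ne j}(1-c_{jl}u_l).$$
By the definition of the index, $\sum_{j\ge i}V_j\le M$. Also,
$$\sum_{j\ge i}c_{ij}V_j\le\sum_{j\ge i}c_{ij}u_j\prod_{l\ge i,\ l\ne j}(1-c_{il}u_l)\le1.$$
The last sum is the probability that exactly one of a family of independent events occurs. This proves (8).

Let $T_i=\sum_{j\ge i}c_{Nj}\rho_j$. By (5) and (8), $T_i\le M_0s_i$. The left side of (9) is therefore at most
$$M_0^\kappa\sum_{j\ge i}(T_j-T_{j+1})T_j^{-\kappa}\le M_0^\kappa\int_0^{T_i}y^{-\kappa}\,dy\le2M_0s_i^{1-\kappa}.\qquad\blacksquare$$

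### D. Proof of Theorem 2

Put $\kappa=1/(2+\ln M_0)$, so that $C_0=8/\kappa$. Choose $x_i=2\rho_is_i^{-\kappa}/C_0$. By (7), $x_i\le q_i/8$.

We split $\sum_{j\ne i}c_{ij}\rho_js_j^{-\kappa}$ into two parts. Nodes with $s_j\ge e^{-1/\kappa}$ contribute at most $e(I_i+1)$ by (8). The remaining nodes form a final segment of the ordering. By (9), they contribute at most $2M_0e^{1-1/\kappa}=2/e<1$.

Since $-\ln(1-y)\le8y/7$ for $0\le y\le1/8$,
$$-\ln\prod_{j\ne i}(1-c_{ij}x_j)\le\frac{2\kappa}{7}(eI_i+e+1)\le\kappa I_i+\ln2.$$
By (7), the product is at least $s_i^\kappa/2$. Hence $\mu_i(\mathbf x)\ge\lambda_i/C_0$. $\blacksquare$

### E. Proof of Theorem 3: Lower Bound

Fix $0<\varepsilon\le0.1$ and let $M$ be large. Put
$$\ell=\ln M,\qquad L=\log^*M,\qquad C=\frac{(1-4\varepsilon)\ell}{2L},\qquad h=\frac{(1-\varepsilon)\ell}{2L}.$$

*1) An auxiliary sequence.* Choose an integer $k_0$, depending only on $\varepsilon$, with $k_0\varepsilon\ge8$ and $2e^{-k_0\varepsilon/2}\le\varepsilon$. Define
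$$v_k=k\varepsilon\quad(0\le k\le k_0),\qquad v_k=e^{v_{k-1}/2}\quad(k>k_0),$$
and put $d_k=(v_k-v_{k-1})e^{-v_{k-1}}$.

The first $k_0$ terms $d_k$ sum to at most $\varepsilon/(1-e^{-\varepsilon})\le1+\varepsilon$. For $k>k_0$ we have $v_k\ge v_{k-1}+2$ and $d_k\le e^{-v_{k-1}/2}$. Hence $\sum_kd_k\le1+2\varepsilon$.

For $k>k_0$ we also have $v_k/4\ge e^{v_{k-1}/4}$. With $K=k_0+L$, this gives $v_K\ge4M$.

*2) The network.* Put $D=16e^h$, $n=\lceil D^{2K+3}\rceil$ and $N=Kn+1$. Then $\ln N=(1-\varepsilon+o(1))\ell$, so $N\le M$. In particular, the MPR index is at most $M$.

All nodes have threshold $\theta=1/(64N^3)$ and $q_i=1$. There are $K$ groups of $n$ data nodes. Each node of group $k$ has
$$\beta^{(k)}=(\varepsilon\theta)^{-(K+1-k)},\qquad\lambda^{(k)}=\frac{(1+\varepsilon)Cd_k}{n}.$$
The total arrival rate is at most $(1+\varepsilon)(1+2\varepsilon)C\le h$. The last node is an optional sensor with $\beta=\delta=1$. Everything below concerning the data nodes holds with or without it.

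*3) The scaled rates lie outside $\Lambda$.* If node $j$ is in a stronger group than node $i$, then $c_{ij}\ge1/(1+\varepsilon)$. Suppose that $\mu_i(\mathbf x)\ge\lambda_i/C$ for all data nodes. Let $y_k$ be the sum of $x_j/(1+\varepsilon)$ over groups $1,\dots,k$.

Each node of group $k$ needs $x_i\ge\lambda^{(k)}e^{y_{k-1}}/C$. Therefore
$$y_k\ge y_{k-1}+d_ke^{y_{k-1}},\qquad y_0=0.$$
Induction gives $y_k\ge v_k$. Thus $y_K\ge4M>N$, which is impossible. Hence $G(\boldsymbol\lambda)>C$.

*4) A dominating system.* Call a slot *good* if all $H_j$ lie in $[1/(8N),8N]$. Slots are good independently, with probability at least $3/4$. Suppose that a slot is good and all stronger groups are silent. A node of power $\beta\ge1$ then has SINR at least
$$\frac{\beta/(8N)}{1+8N(N-1)\beta}\ge\theta.$$

Consider a system with the same arrivals in which group $k$ is served exactly when the slot is good and groups $1,\dots,k-1$ are empty. By induction on time, its queues dominate the real queues.

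A *$k$-epoch* is a good slot in which groups $1,\dots,k$ of this system are empty. These groups evolve independently of the weaker ones, so the $k$-epochs are renewal times. Let $X_k$ be their spacing, and let $\|\cdot\|$ denote the $L^2$ norm. We claim that
$$\|X_k\|\le D^{k+1}\qquad(0\le k\le K).\tag{12}$$
This holds for $k=0$, where $X_0$ is geometric.

Assume (12) for $k-1$. During one cycle between $(k-1)$-epochs, group $k$ is served once. Let $Z$ be the largest number of arrivals to a single node of group $k$ during the cycle. The pairs consisting of the cycle length and $Z$ are i.i.d. The longest queue $W$ of the group satisfies
$$W_{\rm next}\le\max[W-1,0]+Z.$$

If the first slot of the cycle has no arrivals and the next slot is good, then $Z=0$. Using $\sum_j\lambda_j^2\le h^2/n$, we obtain
$$z_0:=\mathbb P[Z=0]\ge\tfrac34e^{-h-h^2/n}\ge\tfrac12e^{-h}.$$
Given the cycle length, the arrival counts of group $k$ are binomial. Hence
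$$\mathbb E[Z(Z-1)]\le n(\lambda^{(k)})^2\|X_{k-1}\|^2\le\frac{h^2}{D^3}\le\frac{z_0}{2}.$$
It follows that $\Delta:=1-\mathbb E Z\ge z_0/2$ and $\operatorname{Var}Z\le\mathbb E[(Z-1)^2]\le3z_0/2\le3\Delta$.

Start at a $k$-epoch. Let $\nu$ be the first $m$ for which $\sum_{r=1}^m(Z_r-1)=-1$. The recursion for $W$ shows that another $k$-epoch occurs within $\nu$ cycles. The walk has negative drift and downward steps of size at most one. Wald's identities [17] give $\mathbb E\nu=1/\Delta$ and $\operatorname{Var}\nu=\operatorname{Var}(Z)/\Delta^3$. Thus $\|\nu\|\le2/\Delta\le8e^h$.

Applying Wald's second identity to the cycle lengths yields
$$\|X_k\|\le\|\nu\|\,\mathbb E X_{k-1}+\sqrt{\mathbb E\nu\,\operatorname{Var}X_{k-1}}\le2\|\nu\|\,\|X_{k-1}\|\le D^{k+1}.$$
This proves (12).

All real queues are empty at each $K$-epoch, so the network is stable. Each backlog is at most the time since the last such epoch, and this time has finite mean by (12). The sensor succeeds at every $K$-epoch, so its average AoI is at most $\mathbb E[X_K^2]\le M$. Since $\varepsilon$ is arbitrary, the lower bound follows. $\blacksquare$

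### F. Proof of Theorem 3: Upper Bound

We use two known facts.

- A stationary queue of the form (1), with independent i.i.d. Bernoulli arrivals and opportunities and with arrival rate below the service rate, has i.i.d. Bernoulli departures [14].
- A nonnegative stationary sequence $Y$ satisfies the maximal inequality [17]
$$\mathbb P\Big[\sup_{m\ge1}\frac1m\sum_{t=1}^mY(-t)>y\Big]\le\frac{\mathbb E Y}{y}.\tag{13}$$

Fix $0<\varepsilon\le0.1$ and a stable policy. Keep $\ell=\ln M$ and $L=\log^*M$, and now put
$$C=\frac{(1+4\varepsilon)\ell}{L},\qquad w=\sqrt\ell.$$
Throughout, $M$ is large in terms of $\varepsilon$. All $o(1)$ terms are uniform over networks and policies.

*1) Layers.* Call node $i$ *regular* if $s_i>M^{-1-\varepsilon}$, and *blocked* otherwise. The regular nodes form an initial segment $1,\dots,n$. By (7), they satisfy $I_i\le(1+\varepsilon)\ell\le LC$.

Set $m_0=1$. Let $m_1$ be the first regular index with $I_{m_1}\ge(1-\varepsilon)C$. For $k\ge1$, let $m_{k+1}$ be the first regular index $i>m_k$ with
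$$\sum_{m_k\le j<i}c_{ij}\rho_j\ge w.\tag{14}$$
Let $m_K$ be the last index so defined, and put $m_{K+1}=n+1$. *Layer $k$* consists of the nodes $m_k\le j<m_{k+1}$.

Write $\sigma_k=\tau_{m_k}$. Equations (5), (8) and (14) give
$$\sigma_{k+1}\le\sigma_k/w\qquad(1\le k<K).\tag{15}$$
The main step is to prove
$$K\le(1-\varepsilon)L.\tag{16}$$
We may assume $K\ge6$, since otherwise (16) is immediate.

*2) A layer that is seldom served is seldom silent.*

**Lemma 3.** *Let $1\le k<K$. Let $\eta(t)\in(0,1]$ be stationary and independent of the arrivals, coins and fading of layer $k$. Assume that*
$$-\ln\eta(t)\le\frac1{\sigma_k}\sum_{l<m_k}u_l(t)\beta_lH_l(t).\tag{17}$$
*Give each node $j$ of layer $k$ the comparison queue with $b_j'=\xi_j\mathbb 1\{H_j\ge1/\tau_j-\ln\eta\}$, and put*
$$\zeta(t)=\exp\Big(-\frac1{\sigma_{k+1}}\sum_{j\in\text{layer }k}u_j'(t)\beta_jH_j(t)\Big).$$
*Let $B\ge0$ satisfy $p_jB\le1$ throughout the layer. Let $\mathcal G$ be the event that $\sum_{t=1}^m\eta(-t)\le(m+B)/\ell$ for all $m\ge1$. Then*
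$$\mathbb E\zeta\le\mathbb P[\mathcal G^c]+M^{-w/18}.$$

*Proof:* Since $\tau_j\le\sigma_k$, (17) gives $b_j'\ge b_j$, so these are comparison queues. Given $\eta$, they are independent, with opportunity probabilities $q_jp_j\eta(t)$. By (7), $\rho_j\le q_je^{-(1-\varepsilon)C}\le q_j/\ell$.

Condition on a path of $\eta$ in $\mathcal G$. Take $m=\lfloor\ell/(2q_jp_j)\rfloor\ge\ell/(3q_jp_j)$. Node $j$ has no opportunity in slots $-m,\dots,-1$ with probability at least
$$1-q_jp_j(m+B)/\ell\ge\tfrac13.$$
Independently, it receives a packet in these slots with probability at least $\lambda_jm/2$, because $\lambda_jm\le1/2$. If both events occur, its queue is nonempty at time 0. Thus
$$\mathbb P[u_j'(0)=1\mid\eta]\ge\rho_j\ell/18.$$
Averaging over the fading and using (14) gives $\mathbb E[\zeta(0)\mid\eta]\le e^{-w\ell/18}=M^{-w/18}$ on $\mathcal G$. $\blacksquare$

*3) Proof of (16) when $\sigma_1\ge w$.* Use isolated queues in layer 0, and let $F_j(t)\le u_j(t)$ be their departure indicators. These are i.i.d. with mean $\lambda_j$. By memorylessness, the excesses $H_j(t)-1/\tau_j$ at departures are independent exponential variables, given the departure processes. Therefore
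$$\eta_0(t)=\exp\Big(-\frac1{\sigma_1}\sum_{j<m_1}F_j(t)\beta_j\big(H_j(t)-1/\tau_j\big)\Big)$$
is an i.i.d. sequence. It satisfies (17) for layer 1. Since $p_j\ge e^{-1/w}$ in layer 0,
$$e_0:=\mathbb E\eta_0=\prod_{j<m_1}(1-c_{m_1j}\lambda_j)\le\exp\big(-e^{-1/w}(1-\varepsilon)C\big).$$

For $k=1,\dots,K-1$ in turn, apply Lemma 3 with $\eta=\eta_{k-1}$ and $B=0$. Call the resulting process $\zeta_k$, and put $\eta_k=\eta_0\zeta_k$. The process $\eta_k$ satisfies (17) for layer $k+1$ and uses only the inputs of earlier layers.

The variable $\zeta_k(t)$ depends on layer 0 only through the values of $\eta_0$ before time $t$. It is therefore independent of $\eta_0(t)$. With $e_k=\mathbb E\eta_k$, Lemma 3 and (13) give
$$e_k\le e_0\big(\ell e_{k-1}+M^{-w/18}\big).$$
Since $(\ell+1)e_0\le1$, induction yields $e_k\le(\ell e_0)^{k+1}+M^{-w/18}$.

Node $m_K$ is regular, so (6) and (17) imply
$$M^{-1-\varepsilon}<s_{m_K}\le e_{K-1}\le(\ell e_0)^K+M^{-w/18}.$$
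Taking logarithms gives
$$K\le(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)(1+4\varepsilon)}\,L\le(1-\varepsilon)L.$$

*4) The case $\sigma_1<w$ cannot occur when $K\ge6$.* In this case the noise makes layer 5 much slower than layer 0. By (15), $\sigma_4<1/\ell$ and $1/\sigma_5-1/\sigma_4\ge(w-1)\ell$. Put $B=\lfloor e^{1/\sigma_5}\rfloor$. Then
$$p_jB\le1\ \text{ in layer 5},\qquad p_jB\ge\tfrac12M^{w-1}\ \text{ in layer 0}.$$

In layer 0, use isolated queues whose buffers are truncated to one packet. Their transmission indicators $u_j'$ still satisfy $u_j'\le u_j$. Each queue is a two-state chain with second eigenvalue $(1-\lambda_j)(1-q_jp_j)$. Its stationary transmission probability is
$$\frac{q_j\lambda_j}{\lambda_j+(1-\lambda_j)q_jp_j}\in[\rho_j/2,\rho_j].$$

Put $Y_j=1-\exp(-u_j'\beta_jH_j/\sigma_1)$ and $\eta=\prod_{j<m_1}(1-Y_j)$. Then $\eta$ satisfies (17) for layer 5, and
$$\mathbb E\eta\le e^{-(1-\varepsilon)C/2}\le\frac1{2\ell}.$$
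Since $0\le Y_j\le u_j'$, we have $\operatorname{Var}Y_j\le\rho_j$ and
$$|\operatorname{Cov}(Y_j(0),Y_j(t))|\le\rho_jq_j(1-q_jp_j)^{t-1}\qquad(t\ge1).$$

The factors of $\eta$ are independent and lie in $[0,1]$. Each covariance of $\eta$ is therefore bounded by the sum of the corresponding absolute covariances of the factors. By (8), the average $\overline\eta$ over $B$ consecutive slots satisfies
$$\operatorname{Var}\overline\eta\le\sum_{j<m_1}\frac{3\rho_j}{p_jB}\le6M^{2-w}.$$

Apply (13) to $|\overline\eta-\mathbb E\eta|$ on consecutive blocks, with $y=1/(2\ell)$. The last $m$ slots are covered by $\lceil m/B\rceil$ blocks. Hence $\mathbb P[\mathcal G^c]\le5\ell M^{1-w/2}$. Lemma 3 and (6) now give
$$s_{m_6}\le5\ell M^{1-w/2}+M^{-w/18}<M^{-1-\varepsilon}.$$
This contradicts the regularity of node $m_6$, and completes the proof of (16).

*5) Choosing the saturated probabilities.* Put $\chi=\sqrt{1+\varepsilon}$ and $\psi(y)=\chi/(1-\chi^2y)$. On $[0,1-\varepsilon]$, this function is increasing and at most $2/\varepsilon^2$. It satisfies
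$$\psi(y)=\chi\exp\Big(\chi\int_0^y\psi\Big).$$

Define $\alpha^{(0)}=2/\varepsilon^2$ and $\alpha^{(k)}=\exp(3L\alpha^{(k-1)})$. The numbers $t_k=6L\alpha^{(k)}$ satisfy $t_k\le e^{t_{k-1}}$. By (16),
$$\log^*t_K\le K+\log^*(12L/\varepsilon^2)<L-2=\log^*(\ln\ell).$$
Hence $\alpha^{(K)}\le\ln\ell$.

Let $\alpha_i=\psi(I_i/C)$ in layer 0, and $\alpha_i=\alpha^{(k)}$ in layer $k\ge1$. Choose
$$x_i=\begin{cases}\rho_i\alpha_i/C,&i\text{ regular},\\ \rho_is_i^{-\varepsilon/2},&i\text{ blocked}.\end{cases}$$
By (7), $x_i\le q_i\le\delta_i$ and $\max_ix_i=o(1)$. With $J_i=\sum_{j\ne i}c_{ij}x_j$, we therefore have
$$\mu_i(\mathbf x)\ge p_ix_ie^{-\chi J_i}.\tag{18}$$

Three contributions to $J_i$ are $o(1)$:

- Blocked nodes contribute at most $2M^{1-(1+\varepsilon)(1-\varepsilon/2)}$, by (9).
- Regular nodes $j>i$ contribute at most $(\ln\ell)/C$, by (8).
- If $i$ lies in layer $k\ge1$, the earlier nodes of that layer contribute at most $w(\ln\ell)/C$, by the choice of $m_{k+1}$.

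For $i$ in layer 0, the remaining contribution is
$$\sum_{j<i}\frac{c_{ij}\rho_j}{C}\,\psi(I_j/C)\le\int_0^{I_i/C}\psi.$$
Indeed, $I_j\le\sum_{l<j}c_{il}\rho_l$, so the sum is bounded by a left Riemann sum of an increasing function. Hence $e^{\chi J_i}\le\psi(I_i/C)=\alpha_i$.

For $i$ in layer $k\ge1$, the remaining contribution is at most $I_i\alpha^{(k-1)}/C\le L\alpha^{(k-1)}$. Again $e^{\chi J_i}\le\alpha_i$. By (18), every regular node has $\mu_i(\mathbf x)\ge\lambda_i/C$.

For a blocked node, $\ln(1/s_i)\ge\max\{I_i,\ell\}$. Therefore
$$\chi J_i\le\frac{\chi I_i\ln\ell}{C}+o(1)\le\frac\varepsilon2\ln\frac1{s_i},$$
and (18) gives $\mu_i(\mathbf x)\ge\lambda_i$.

Thus $\boldsymbol\lambda/C\in\Lambda$. Since $\varepsilon$ is arbitrary, the upper bound follows. $\blacksquare$
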